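\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\lm}[2]{\left\langle #1\right\rangle_{#2}}

\title{Prefix Noise Needs Long Memory:\\ Secrecy and Reliability of Regular Wiretap Channels near Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard wiretap encoder adds junk data, which the receiver decodes, and passes the codeword through a memoryless prefix channel. Chan used this architecture to trade the receiver's error exponent $E$ against the success exponent $S$ of a guessing wiretapper, and asked whether a better scheme exists. We show that near secrecy capacity, for regular channels, the architecture is suboptimal for every codebook and every fixed block extension. Regular means, roughly, that both outputs are noisy and that the capacity-achieving prefix channel is unique, nondegenerate and has no zero entry. This open class contains every noisy binary symmetric channel paired with a binary erasure wiretapper of smaller, positive capacity.

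Let $\tau=\sqrt E+\sqrt S$ be small and positive, and let there be no public message. If the prefix noise has memory at most $1/(K\tau)$, where $K$ depends only on the channel, the best guessing rate is a single-letter expression up to $O(\tau^{5/2})$. A new scheme with memory $O(\tau^{-3})$ exceeds that expression by at least $\tau^2/K$. It uses junk placed at the threshold of decodability in blocks of finite length. The same conclusion holds for the error exponent under ordinary secrecy. We do not determine the optimum over all codes for regular channels. For a second family of channels, we determine the optimal one-guess exponent to a prescribed accuracy, and show that memory two can gain almost $1/8$ bit.
\end{abstract}

\section{Introduction}

Alice wants to send a secret to Bob while Eve listens through another channel. Since Wyner \cite{wyner} and Csisz\'ar and K\"orner \cite{ck}, she has had two ways of confusing Eve. She can encode \emph{junk data} along with the secret, at a total rate that Bob can decode. She can also feed the codeword through a memoryless \emph{prefix channel}, whose noise Bob tolerates without decoding it. Together these achieve the secrecy capacity $C$ of every discrete memoryless wiretap channel.

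Chan \cite{chan} studied what this architecture achieves below capacity. He allowed Eve $e^{nR}$ guesses at a verifier, and bounded from below both the exponent $S$ of her success probability and the exponent $E$ of Bob's error probability. He left the optimality of the tradeoff open, and expected that a different coding scheme would not improve it. The same architecture underlies the reliability and leakage exponents of Hayashi \cite{hayashi} and of Han, Endo and Sasaki \cite{hes}. Exact exponents for its random ensembles were found by Merhav \cite{merhav} and by Bastani Parizi, Telatar and Merhav \cite{ptm}. Those results evaluate an ensemble and do not exclude other codes.

Ordinary channel coding suggests an answer. There, single-letter random coding is exactly optimal at all rates between a critical rate and capacity \cite{sgb}. One might expect the same of the wiretap channel, perhaps after optimizing the codebook or applying the formula to blocks of a few letters.

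We show that this fails for the regular channels of Definition~\ref{def:regular}. The gap to capacity is of order $\tau=\sqrt E+\sqrt S$. Prefix noise with memory of order $\tau^{-3}$ raises the rate by order $\tau^2$, and no code with memory below a small multiple of $\tau^{-1}$ can match this. The converse allows arbitrary codebooks, provided that Bob can decode the junk as reliably as the secret. Thus the capacity is single-letter, but no fixed block extension of the standard exponents is tight near it. For quantum channels, an unbounded need for joint encoding is known already at the level of capacity \cite{es}. Here it arises for a fixed classical channel with binary input.

The improvement comes from randomness that lies between junk and prefix noise. In each block, Alice perturbs the codeword by a random entry of a codebook whose size is at the threshold of decodability. The likelihood of a message is then a sum of two terms. One treats the perturbation as noise, and the other comes from the true entry. Bob's rate depends on the logarithm of this sum, so in each block he collects the larger of two fluctuating quantities. His gain grows with their standard deviation. Eve's success probability is subadditive in the two terms, so it grows only by a bounded factor per block. When $E>0$, Bob also benefits because both terms must be small for him to err.

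Several ingredients are borrowed. The perturbation is a superposition code \cite{cover}. Rare perturbations carry information at first order and cost only at second order, as in covert communication \cite{wwz}. The converse uses Haroutunian's change of channel \cite{har} and the Csisz\'ar--K\"orner sum identity. Constant composition coding is standard \cite{ckbook}, and was used in \cite{ysp} to obtain conditional variances for wiretap codes. The new steps are the use of junk at the threshold, and a stability bound for the auxiliary variable of the converse (Lemma~\ref{lem:labels}).

Section~\ref{sec:problem} defines the problem. Section~\ref{sec:scheme} describes the scheme and Section~\ref{sec:gain} computes its gain. Section~\ref{sec:converse} proves the converse for short memory. The results are stated in Section~\ref{sec:results}, which can be read after Section~\ref{sec:problem} and equations \eqref{eq:c} and \eqref{eq:R0}.

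\section{Preliminaries}

Alphabets are finite, logarithms are natural, and $I(X\wedge Y)$ is mutual information. Distributions are row vectors, so $pW$ is the output distribution of a channel $W$ with input $p$. Distances $|p-p'|$ are in $\ell^1$. Unless stated otherwise, $K$ is a large constant that depends only on the channel and may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are of the same kind. Terms $o(1)$ and $o(n)$ refer to $n\to\infty$ with all other parameters fixed. We set $0/0=0$ and $a/0=\infty$ for $a>0$.

For a positive random variable $G$, let
\[
\lm{G}{\theta}=\frac1\theta\log\E G^\theta,\qquad \lm{G}{0}=\E\log G .
\]
This is additive over independent factors, and concave in $G$ for $\theta\le1$. Also,
\begin{equation}\label{eq:tilt}
\lm{GG'}{\theta}=\lm{G}{\theta}+\lm{G'}{\theta}^{Q},
\end{equation}
where the last mean is taken under the law $Q$ whose density is proportional to $G^\theta$.

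Let $A^n$ be sent through memoryless channels $Q_b$ and $Q_e$, with outputs $Y^n$ and $Z^n$ independent given $A^n$. Fix an order on the positions. The \emph{hybrid observation} of position $i$ consists of $Z_j$ for $j$ before $i$ and $Y_j$ for $j$ after $i$. Let $\pi_i$ be the posterior of $A_i$ given this observation. Replacing $Y_i$ by $Z_i$ one position at a time gives the sum identity
\begin{equation}\label{eq:hybrid}
D(P_{Y^n}\|r^n)-D(P_{Z^n}\|q^n)=\sum_i\E\big[D(\pi_iQ_b\|r)-D(\pi_iQ_e\|q)\big]
\end{equation}
for all positive distributions $r$ and $q$.

\section{Problem formulation}\label{sec:problem}

\subsection{Transmission model and achievable triples}

The channels to Bob and Eve are $W_b(y|x)$ and $W_e(z|x)$. Every output letter is reachable from some input. A code maps a uniform secret $L\in\{1,\dots,M\}$ stochastically to $X^n$. Bob's average error probability is $e_b$. Eve's success probability $s_e$ is the largest probability that $L$ belongs to a list of at most $\lambda$ values computed from $Z^n$. This is the model of \cite{chan} without a public message, with the rate of the secret left to Alice.

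\begin{definition}[Achievable triples]
A sequence of codes achieves $(R,E,S)$ if, with $\lambda=\lceil e^{nR}\rceil$, both $e_b$ and $s_e$ tend to zero and
\[
\liminf_n-\tfrac1n\log e_b\ge E,\qquad \liminf_n-\tfrac1n\log s_e\ge S .
\]
The supremum of the achievable guessing rates $R$ is $R^*(E,S)$. We write $\tau=\sqrt E+\sqrt S$.
\end{definition}

\subsection{Memory of the prefix noise}

In the next definition, $T$ stands for the secret together with the junk data.

\begin{definition}[Memory]\label{def:memory}
A sequence achieving $(R,E,S)$ has \emph{memory $k$} if the following holds. The encoder generates a variable $T$ that determines $L$ and takes at most exponentially many values. There is a partition of the positions into blocks $b$ of size at most $k$, possibly depending on $T$, such that
\begin{enumerate}
\item[(a)] $T$ can be decoded from $Y^n$ with error exponent at least $E$;
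\item[(b)] $\E\, D\big(P_{X^n|T}\,\big\|\prod_bP_{X_b|T}\big)=o(n)$.
\end{enumerate}
When $E=0$, we replace (a) by $H(T|Y^n)=o(n)$, and require (b) only with $Y$ in place of $X$. The supremum of the rates achievable with memory $k$ is $R^{(k)}(E,S)$.
\end{definition}

Any codebook satisfying (a), followed by a memoryless prefix channel, has memory one. This includes the codes of \cite{chan}, whose error bound also covers the junk. Applying such a scheme to $(W_b^k,W_e^k)$ gives memory $k$. When $E=0$, the definition also admits further layers of undecodable junk, as long as they simulate block-memoryless noise at Bob's output.

\subsection{Regular channels}

\begin{definition}[Regular channel]\label{def:regular}
The channel is \emph{regular} if there is a positive input distribution $P^*$ for which
\[
\phi(p)=D(pW_b\|P^*W_b)-D(pW_e\|P^*W_e)
\]
has the following properties on the probability simplex.
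\begin{enumerate}
\item[(R1)] $\phi(p)>0$ for $p\ne P^*$, and the Hessian at $P^*$ is positive definite.
\item[(R2)] The maximizers of $\phi$ are positive, affinely independent distributions $p_v^0$, $v\in\cV$, with $|\cV|\ge2$ and negative definite Hessians. Moreover $P^*=\sum_vw^0_vp^0_v$ with all $w^0_v>0$.
\item[(R3)] For all $v$ and $x$, the ratio $p^0_vW_b/P^*W_b$ is not constant on the support of $W_b(\cdot|x)$, and likewise for $W_e$.
\end{enumerate}
\end{definition}

For every $V\to X\to YZ$,
\begin{equation}\label{eq:cs}
I(V\wedge Y)-I(V\wedge Z)=\E\,\phi(P_{X|V})-\phi(P_X).
\end{equation}
Hence $C=\max\phi$, and $P^0(v,x)=w_v^0p_v^0(x)$ is the capacity-achieving prefix. Under $P^0$, define the positive numbers
\[
V_b=\E\operatorname{Var}\Big[\log\frac{p_V^0W_b(Y)}{P^*W_b(Y)}\,\Big|\,V,X\Big],\qquad
V_e=\E\operatorname{Var}\Big[\log\frac{p_V^0W_e(Z)}{P^*W_e(Z)}\,\Big|\,V,X\Big].
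\]
Example~\ref{eg:bsc} verifies regularity for the binary channels named in the abstract, and shows that regularity is an open condition.

\section{Coding scheme}\label{sec:scheme}

\subsection{Constant composition outer code}

The first lemma turns a design for one block into a code. It is a routine application of the method of types. Throughout, $\rho'=\rho/(1-\rho)$.

\begin{lem}[Outer code]\label{lem:outer}
Let $0\le s\le1$ and $0\le\rho<1$. Let $(U,A)$ be finite random variables such that $A$ determines an input $X^k$. Let $h(u,y^k)>0$ satisfy $\E\,h(U,y^k)\le1$ for every $y^k$. For a positive distribution $\bar q(z^k)$ and a kernel $\kappa(a|u,z^k)$, put
\[
g=\frac{P(a|u)\,W_e^k(z^k|x^k)}{\bar q(z^k)\,\kappa(a|u,z^k)},
\]
and assume that $g$ is finite almost surely. Let $I_b=\E\lm{h}{-s}$ and $I_e=\E\lm{g}{\rho'}$, where the inner means are over the channel output given $(U,A)$. Then every rate
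\[
0\le R<\frac{I_b-I_e}{k}-\frac Es-\frac S\rho
\]
is achievable with exponents $(E,S)$ and memory $k$.
\end{lem}

\begin{proof}
Let $n=mk$; leftover positions carry a fixed letter. Take joint types that converge to $P_{UA}$ and have the same support. Draw $M$ codewords independently and uniformly from the type class of $U$. To send one, draw $A^m$ uniformly from its conditional type class. Both distributions are at most $e^{o(n)}$ times the corresponding product distributions. Condition (b) of Definition~\ref{def:memory} therefore holds with $T=L$.

Extend $h$ and $g$ multiplicatively over the blocks, and let Bob maximize $h$. By the union bound and Markov's inequality, the average of $e_b$ over codebooks is at most
\[
\E\min\{1,Me^{o(n)}/h\}\le\exp\{s(\log M-mI_b)+o(n)\}.
\]
Take $\log M=mI_b-nE/s-n\epsilon+O(1)$ with $\epsilon>0$. Some codebook then has $e_b\to0$ with exponent at least $E$. If $s=E=0$, apply the law of large numbers to the left side instead.

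Eve's lists have size $\lambda$ and $\kappa$ sums to one over $a$. Hence, for every codebook and every $\gamma$,
\[
s_e\le\Pr\{g>e^\gamma\}+e^{\gamma+o(n)}\lambda/M .
\]
Take $\gamma=mI_e+nS/\rho'+n\epsilon$. The first term vanishes with exponent at least $S$, by the Chernoff bound or, if $\rho=S=0$, by the law of large numbers. So does the second for small $\epsilon$, since $1+1/\rho'=1/\rho$ when $\rho>0$.
\end{proof}

\subsection{The best memoryless prefix}

For $P$ on $\cV\times\cX$, and channels $Q_b,Q_e$ with input $(v,x)$, define
\begin{equation}\label{eq:c}
c(s,\rho)=\max_P\Big\{\min_{Q_b}\Big[I(V\wedge Y)+\frac{D(Q_b\|W_b|P)}s\Big]-\max_{Q_e}\Big[I(V\wedge Z)-\frac{D(Q_e\|W_e|P)}\rho\Big]\Big\}.
\end{equation}
The informations are computed under $Q_b$ and $Q_e$. We always write $t=s+\rho$.

\begin{lem}[Optimality conditions]\label{lem:kkt}
For a regular channel there is $t_0\in(0,\frac14]$ with the following property. For $s,\rho\in[0,t_0]$, there are optimizers $P(v,x)=w_vp_v(x)$, $Q_b$, $Q_e$ in \eqref{eq:c} that depend smoothly on $(s,\rho)$ and equal $P^0,W_b,W_e$ at the origin. Put $r=PQ_b$, $q=PQ_e$ and
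\[
G_v(y)=\frac{\sum_xp_v(x)Q_b(y|v,x)}{r(y)},\qquad F_v(z)=\frac{\sum_xp_v(x)Q_e(z|v,x)}{q(z)} .
\]
Then $Q_b\propto W_bG_v^{-s}$ and $Q_e\propto W_eF_v^{\rho}$. For all $v$ and $x$,
\begin{equation}\label{eq:tie}
\lm{G_v|x}{-s}-\lm{F_v|x}{\rho}=c(s,\rho),
\end{equation}
where the means are under $W_b(\cdot|x)$ and $W_e(\cdot|x)$. Finally,
\begin{equation}\label{eq:cexp}
c(s,\rho)=C-\tfrac12sV_b-\tfrac12\rho V_e+O(t^2).
\end{equation}
\end{lem}

\begin{proof}
Each inner problem minimizes $D(Q\|W|P)-\theta I$, with $\theta=-s$ or $\theta=\rho$. A minimizer has $D(Q\|W|P)\le|\theta|\log|\cV|$. By Pinsker's inequality, the objective in \eqref{eq:c} converges to \eqref{eq:cs} uniformly in $P$ as $t\to0$. Its maximum therefore lies near $P^0$, up to relabeling.

For $P$ near $P^0$, consider channels $Q$ with the same support as $W$. The divergence has a nondegenerate minimum at $W$, and $I$ is smooth there. By the implicit function theorem, the minimizer is smooth in $(P,\theta)$. Its stationarity equation is the stated proportionality. The objective in \eqref{eq:c} then equals the $P$-average of the left side of \eqref{eq:tie}, and is smooth in $(P,s,\rho)$. By the envelope theorem, its gradient in $P$ is that same left side, up to an additive constant.

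By (R1), (R2) and affine independence, \eqref{eq:cs} is at most $C-|P-P^0|^2/K$ near $P^0$. The implicit function theorem now gives a smooth interior maximizer, and its stationarity equation is \eqref{eq:tie}. Differentiating the maximum at the origin gives \eqref{eq:cexp}.
\end{proof}

Shrink $t_0$ so that $C-c(s,\rho)\asymp t$, and define the single-letter rate
\begin{equation}\label{eq:R0}
R_0(E,S)=\sup_{s,\rho\in[0,t_0]}\Big[c(s,\rho)-\frac Es-\frac S\rho\Big].
\end{equation}
We have $R_0\ge C-K\tau$ for small $\tau$, and $t(E/s+S/\rho)\ge\tau^2$. Thus every pair within $\tau^3$ of the supremum has $t\asymp\tau$, and \eqref{eq:cexp} gives
\begin{equation}\label{eq:R0exp}
R_0(E,S)=C-\sqrt{2V_bE}-\sqrt{2V_eS}+O(\tau^2).
\end{equation}

To achieve $R_0$, apply Lemma~\ref{lem:outer} with $k=1$, $(U,A)=(V,X)$, $h=G_v$, $\bar q=q$ and
\[
\kappa_1(x|v,z)=\frac{p_v(x)Q_e(z|v,x)}{q(z)F_v(z)} .
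\]
The resulting $g$ is $g_1=F_vW_e/Q_e=F_v^{1-\rho}\exp\{\rho\lm{F_v|x}{\rho}\}$. Hence
\begin{equation}\label{eq:g1}
\lm{g_1|v,x}{\rho'}=\lm{F_v|x}{\rho},\qquad W_e\,g_1^{\rho'}\propto Q_e .
\end{equation}
By \eqref{eq:tie}, $I_b-I_e=c(s,\rho)$, so $R^{(1)}\ge R_0$ for small $\tau$.

\subsection{Junk at the threshold}\label{sec:junk}

Fix $(s,\rho)$ and the objects of Lemma~\ref{lem:kkt}. The new design has a block length $k$, a small probability $\eta$ and an integer $J$ as parameters.
\begin{enumerate}
\item Draw a center $V^k$ with independent letters of law $w$.
\item Draw $J$ variants $V^k(1),\dots,V^k(J)$, independently given the center. In each variant, every letter of the center is independently redrawn from $w$ with probability $\eta$. The center and its variants form the outer symbol $U$.
\item To transmit $U$, choose $j$ uniformly, put $V_i'=V_i(j)$, and draw $X_i\sim p_{V_i'}$ independently. Let $A=(j,X^k)$.
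\end{enumerate}
The parameters stay fixed as $n\to\infty$. Bob is not required to recover $j$.

Write $G^{(j)}=\prod_iG_{V_i(j)}(y_i)$ and $F^{(j)}=\prod_iF_{V_i(j)}(z_i)$. In Lemma~\ref{lem:outer} we use $\bar q=q^k$ and
\[
h=\frac12\Big[\prod_iG_{V_i}(y_i)+\frac1J\sum_{j'}G^{(j')}\Big],\qquad
\kappa=\frac{F^{(j)}}{\sum_{j'}F^{(j')}}\prod_i\kappa_1(x_i|V'_i,z_i).
\]
Each variant has law $w^k$ and $\sum_vw_vG_v=1$, so $\E\,h(U,y^k)=1$ as required.

\section{Success and error exponents}\label{sec:gain}

The next lemma measures the benefit of having two terms in a likelihood. Part (a) applies to Bob and part (b) to Eve.

\begin{lem}[Threshold]\label{lem:threshold}
Let $\xi$ be a sum of independent variables, each bounded by $K_0$ in absolute value, with total variance $\sigma^2$. For real $u$ and $|\theta|\le1$, let
\[
\Gamma=\lm{e^u+e^\xi}{\theta}-\max\{u,\lm{e^\xi}{\theta}\}\ \ge0 .
\]
There is $K$, depending only on $K_0$, such that:
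\begin{enumerate}
\item[(a)] if $\theta=-s\le0$, $\sigma\ge K$ and $|u-\lm{e^\xi}{\theta}|\le K_0\sigma$, then $\Gamma\ge(\sigma+s\sigma^2)/K$;
\item[(b)] if $\theta\ge0$, then $\Gamma\le\log2+K\min\{\sigma,1/\theta\}$.
\end{enumerate}
\end{lem}

\begin{proof}
By continuity we may assume $\theta\ne0$. Shift $u$ and $\xi$ together so that $\E e^{\theta\xi}=1$. The summands are bounded, so $\xi$ has variance $\asymp\sigma^2$ under every exponential tilt with parameter in $[-1,1]$.

(a) We have
\begin{equation}\label{eq:min}
e^{-s\Gamma}\le e^{su^+}\,\E\min\{e^{-su},e^{-s\xi}\}.
\end{equation}
The function $\alpha\mapsto\log\E e^{-\alpha\xi}$ vanishes at $0$ and $s$, and has second derivative at least $\sigma^2/K$. Its value at $s/2$ is therefore at most $-s^2\sigma^2/K$. Bounding the minimum in \eqref{eq:min} by the geometric mean gives $\Gamma\ge s\sigma^2/K-|u|/2$. This proves the claim when $s\sigma$ exceeds a large constant $K_1$.

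Suppose that $s\sigma\le K_1$ and $u\ge0$. The right side of \eqref{eq:min} is $\E e^{-s(\xi-u)^+}$. Jensen's inequality gives $\E\xi\ge0$. By the Berry--Esseen theorem, $\Pr\{\xi\ge u+\sigma\}\ge1/K$ for large $\sigma$. Hence
\[
\Gamma\ge\frac{1-e^{-s\sigma}}{Ks}\ge\frac{\sigma}{K'},
\]
which suffices because $s\sigma^2\le K_1\sigma$. If $u<0$, the right side of \eqref{eq:min} is the mean of $e^{-s(u-\xi)^+}$ under the law with density $e^{-s\xi}$. Under that law $\xi$ has mean at most zero, and the same argument applies.

(b) Since $e^u+e^\xi\le2e^{u^+}e^{\xi^+}$ and $\E e^{\theta\xi^+}=1+\E(1-e^{\theta\xi})^+$,
\[
\Gamma-\log2\le\frac1\theta\,\E(1-e^{\theta\xi})^+\le\min\{1/\theta,\E|\xi|\}.
\]
Taylor's theorem gives $|\E\xi|\le K\theta\sigma^2$. Thus $\E|\xi|\le K\sigma$ when $\theta\sigma\le1$. Otherwise $1/\theta\le\sigma$.
\end{proof}

\begin{lem}[Gain]\label{lem:gain}
For a regular channel and all small $t>0$, the parameters in Section~\ref{sec:junk} can be chosen with $k\le K/t^3$ and
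\[
\frac{I_b-I_e}{k}\ge c(s,\rho)+\frac{t^2}{K}.
\]
\end{lem}

\begin{proof}
Put $N=k\eta$, and call position $i$ \emph{flipped} if $V_i'\ne V_i$. Define
\[
\xi_b=\sum_i\log\frac{G_{V_i}(Y_i)}{G_{V'_i}(Y_i)},\qquad
\xi_e=\sum_i\log\frac{(1-\eta)F_{V_i}(Z_i)+\eta}{F_{V'_i}(Z_i)} .
\]
Below, inner means involving $\xi_b$ or $\xi_e$ are conditional on $(V^k,V'^k,X^k)$. They are taken under $\prod_iQ_b(\cdot|V_i',X_i)$ and $\prod_iQ_e(\cdot|V_i',X_i)$ respectively.

\emph{Reduction to two terms.} Keeping only the center and the true variant gives
\[
h\ge\tfrac12G^{(j)}\big(J^{-1}+e^{\xi_b}\big).
\]
For Eve,
\[
g=\Big(\prod_ig_1(V_i',X_i,Z_i)\Big)\Big(\frac1J+\frac1J\sum_{j'\ne j}\frac{F^{(j')}}{F^{(j)}}\Big).
\]
Since $\sum_vw_vF_v=1$, the last factor has mean at most $J^{-1}+e^{\xi_e}$ over the other variants. Apply \eqref{eq:tilt} to both expressions, use concavity for Eve, and then use \eqref{eq:tie} and \eqref{eq:g1}. This gives
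\[
I_b-I_e\ge kc(s,\rho)-\log2+\E\Big[\lm{J^{-1}+e^{\xi_b}}{-s}-\lm{J^{-1}+e^{\xi_e}}{\rho'}\Big].
\]
Let $\mu_b=\lm{e^{\xi_b}}{-s}$ and $\mu_e=\lm{e^{\xi_e}}{\rho'}$. Let $\Gamma_b,\Gamma_e$ be the quantities of Lemma~\ref{lem:threshold} with $u=-\log J$. Then
\begin{equation}\label{eq:three}
I_b-I_e-kc(s,\rho)\ge\E\Gamma_b-\E\Gamma_e-\E|\mu_b-\mu_e|-\log2 .
\end{equation}

\emph{The two thresholds nearly coincide.} Both $\mu_b$ and $\mu_e$ are sums over positions. A flipped position contributes
\[
\lm{G_{V_i}|X_i}{-s}-\lm{G_{V_i'}|X_i}{-s}\ \text{ to }\mu_b,\qquad
\lm{F_{V_i}|X_i}{\rho}-\lm{F_{V_i'}|X_i}{\rho}+O(\eta+\rho^2)\ \text{ to }\mu_e,
\]
because $\rho'=\rho+O(\rho^2)$. By \eqref{eq:tie}, these differ by $O(\eta+\rho^2)$. Here it matters that \eqref{eq:tie} holds for every pair $(v,x)$.

An unflipped position with $V_i=v$ contributes zero to $\mu_b$. Its contribution to $\mu_e$ is
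\[
\eta\sum_zQ_e(z|v,X_i)\Big(\frac1{F_v(z)}-1\Big)+O(\eta^2).
\]
The leading term has mean zero over $X_i\sim p_v$, by the definition of $F_v$. The positions are independent, and at most $N$ of them are flipped on average. Hence
\begin{equation}\label{eq:mismatch}
\E|\mu_b-\mu_e|\le K\big(N\eta+Nt^2+\sqrt{N\eta}\big).
\end{equation}

\emph{Bob's gain.} As $t\to0$,
\[
\frac{\E\mu_b}{N}\to-\sum_{v,v'}w^0_vw^0_{v'}D(p^0_{v'}W_b\|p^0_vW_b)<0 .
\]
Choose $J=\lceil e^{-\E\mu_b}\rceil$, so that $|\log J+\E\mu_b|\le\log2$. Also $\operatorname{Var}\mu_b\le KN$.

By (R3) and $\sum_vw_vG_v=1$, there is a triple $(v,v',x)$ for which $G_v/G_{v'}$ is not constant on the support of $W_b(\cdot|x)$ at $t=0$. The number of positions carrying this triple is binomial with mean $\asymp N$. So, for large $N$, with probability at least $\frac12$ the conditional variance of $\xi_b$ is at least $N/K$ and $|\log J+\mu_b|\le K\sqrt N$. Lemma~\ref{lem:threshold}(a) gives
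\[
\E\Gamma_b\ge(\sqrt N+sN)/K .
\]

\emph{Eve's gain.} The conditional variance of $\xi_e$ has mean at most $K(N+k\eta^2)\le2KN$. Lemma~\ref{lem:threshold}(b) gives
\[
\E\Gamma_e\le\log2+K\min\{\sqrt N,1/\rho\}.
\]

\emph{Choice of parameters.} For a large constant $\Lambda$, take $\eta=t/\Lambda^2$ and $k=\lceil\Lambda^4/t^3\rceil$. Then $N\sim\Lambda^2/t^2$. Once $t$ is small in terms of $\Lambda$, \eqref{eq:mismatch} is at most $K/t$, with $K$ independent of $\Lambda$. The right side of \eqref{eq:three} is thus at least
\[
\frac{\Lambda/K-K}{t}\quad\text{if }\rho\ge t/2,\qquad\qquad
\frac{\Lambda^2/K-K\Lambda}{t}\quad\text{if }s\ge t/2 .
\]
Fix $\Lambda$ so that both are at least $1/t$, and divide by $k$.
\end{proof}

\section{Converse for short memory}\label{sec:converse}

We will attach a label $V_i\in\cV$ to each transmitted letter, and replace $(W_b,W_e)$ by the channels $(Q_b,Q_e)$ of Lemma~\ref{lem:kkt}. The label must be chosen before the outputs are drawn. The sum identity, however, calls for the label suggested by the hybrid observation. The main step is to show that the two usually agree when the memory is short.

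\subsection{Two single-letter bounds}

Let $d_b(v,x)=D(Q_b(\cdot|v,x)\|W_b(\cdot|x))$, and define $d_e$ likewise. By (R3), $d_b\asymp s^2$ and $d_e\asymp\rho^2$ for all $(v,x)$ when $t$ is small. For $\pi$ on $\cV\times\cX$, put
\[
\Theta(\pi)=D(\pi Q_b\|r)-D(\pi Q_e\|q),\qquad \Psi(\pi)=\Theta(\pi)+\E_\pi\Big[\frac{d_b}s+\frac{d_e}\rho\Big].
\]
For $m$ on $\cX$, let $v(m)$ be the index of the nearest $p_v^0$, with a fixed rule for ties. Let $\delta(m)=\min_v|m-p_v|$. Write $(v,m)$ for the law with label $v$ and input distribution $m$. Let $\Delta(\pi)$ be the distance from $\pi$ to the convex hull of the laws $(v,p_v)$.

\begin{lem}\label{lem:single}
For small $t$ and every $\pi$ with input marginal $m$,
\begin{align}
\Psi(\pi)&\le c(s,\rho)-\delta(m)^2/K+Kt\,\pi\{V\ne v(m)\},\label{eq:Psi}\\
\Theta(\pi)&\ge-Kt^2\Delta(\pi)^2.\label{eq:Theta}
\end{align}
\end{lem}

\begin{proof}
Both $\Psi(\pi)$ and $\Theta(\pi)$ converge to $\phi(m)$ uniformly as $t\to0$. It therefore suffices to prove \eqref{eq:Psi} for $m$ in a small fixed neighborhood of some $p_v^0$, and \eqref{eq:Theta} for $m$ in such a neighborhood of $P^*$.

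In the first case, changing a label changes $Q_b$, $Q_e$, $d_b/s$ and $d_e/\rho$ by $O(t)$. The output probabilities are bounded away from zero. So replacing $\pi$ by $(v,m)$ changes $\Psi$ by at most $Kt\,\pi\{V\ne v\}$. By \eqref{eq:tie} and the form of $Q_b$ and $Q_e$,
\[
\Psi(v,m)=c(s,\rho)+D\big((v,m)Q_b\,\|\,(v,p_v)Q_b\big)-D\big((v,m)Q_e\,\|\,(v,p_v)Q_e\big).
\]
This function of $m$ is stationary at $p_v$, and its Hessian is close to that of $\phi$ at $p^0_v$. Now (R2) gives \eqref{eq:Psi}.

In the second case, let $a=|m-P_X|$, where $P_X=\sum_vw_vp_v$. Affine independence gives $|\pi-P|\le K(a+\Delta)$. Hence
\[
\pi Q_b-r=(m-P_X)W_b+O(t(a+\Delta)),
\]
and similarly for Eve. Expand both divergences to second order. By (R1),
\[
\Theta(\pi)\ge a^2/K-Kta\Delta-Kt^2\Delta^2 .
\]
Minimizing over $a$ gives \eqref{eq:Theta}.
\end{proof}

\subsection{Stability of the labels}

For a law of two inputs $(X_1,X_2)$ sent through $(W_b,W_e)$, let
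\[
\phi_2=\E\phi(P_{X_1|Y_2})+\E\phi(P_{X_2|Z_1})\le2C .
\]

\begin{lem}[Two letters]\label{lem:two}
There is $\epsilon_0>0$ such that, if $\phi_2>2C-\epsilon_0$, all the posteriors $P_{X_1|Y_2=y}$ and $P_{X_1|Z_2=z}$ have the same label $v(\cdot)$.
\end{lem}

\begin{proof}
By \eqref{eq:hybrid}, $\phi_2$ is continuous in the law, is symmetric in the two positions, and satisfies
\[
\phi_2=\phi(P_{X_1})+\phi(P_{X_2})+I(Y_1\wedge Y_2)-I(Z_1\wedge Z_2).
\]
Suppose that $\phi_2=2C$. Then the posterior of either input, given either output of the other position, takes values in $\{p_v^0\}$. By affine independence, the law of such a posterior is determined by its mean. So $P_{X_1|Y_2}$ and $P_{X_1|Z_2}$ have the same law, and so do $P_{X_2|Y_1}$ and $P_{X_2|Z_1}$. It follows that
\[
I(Y_1\wedge Y_2)=I(Y_1\wedge Z_2)=I(Z_1\wedge Z_2).
\]
Thus both marginals maximize $\phi$. By affine independence again, the posteriors equal the marginals. The marginals are positive, so every output has positive probability and the conclusion holds on a neighborhood of this law. Compactness gives $\epsilon_0$.
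\end{proof}

Now let $X_b$ be an arbitrary random vector of at most $k$ inputs. Order its positions uniformly at random, independently of $X_b$. All posteriors below are conditional on the order. Let $m_i^0$ be the posterior of $X_i$ under $(W_b,W_e)$, regarded as a function of the hybrid observation.

To choose the labels, send $X_b$ through an auxiliary copy of $(W_b,W_e)$. Let $V_i$ be $v(m_i^0)$ evaluated at the outputs of that copy. Then send $A_i=(V_i,X_i)$ through $(Q_b,Q_e)$. Let $\pi_i$ be the posterior of $A_i$ given its hybrid observation from this second transmission, and let $m_i$ be the input marginal of $\pi_i$. The law of the labels does not depend on $(s,\rho)$.

\begin{lem}[Labels]\label{lem:labels}
If $kt\le1/K$, then
\[
\sum_i\Pr\{V_i\ne v(m_i)\}\le Kk\sum_i\E\,\delta(m_i)^2 .
\]
\end{lem}

\begin{proof}
First let the second transmission also use $(W_b,W_e)$, and denote probabilities by $\Pr^0$. Call a posterior $m$ \emph{far} if $\phi(m)\le C-\epsilon_0/4$. For $i\notin B$, let $f(i,B)$ be the probability that the posterior of $X_i$ is far, given $Z$ on $B$ and $Y$ on the remaining positions other than $i$. Let $f_a$ be its average over all such pairs with $|B|=a$. Then
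\[
\sum_i\Pr\nolimits^0\{m^0_i\text{ is far}\}=\sum_af_a .
\]

Pass from the auxiliary outputs to the actual outputs one position at a time. Every intermediate observation has the same joint law with $X_b$. If $V_i\ne v(m^0_i)$, the label changes at some step $j\ne i$.

At that step, condition on the observations outside $\{i,j\}$. By Lemma~\ref{lem:two}, a change requires $\phi_2\le2C-\epsilon_0$ for the conditional law of $(X_i,X_j)$. Since $0\le\phi\le C$, the probabilities that the two posteriors in $\phi_2$ are far must then sum to at least $\epsilon_0/(2C)$. The probability of a change is therefore at most
\[
K\big[f(i,B)+f(j,B\cup\{i\})\big],
\]
where $B$ is the set of predecessors of $i$ other than $j$.

Fix the ranks of $i$ and $j$, with $i$ in rank $a+1$. Then $|B|$ is fixed, equal to $a-1$ or $a$, and $(i,j,B)$ is otherwise uniform. Summing over the ranks gives
\[
\sum_i\Pr\nolimits^0\{V_i\ne v(m^0_i)\}\le3Kk\sum_af_a .
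\]

Finally, changing to $(Q_b,Q_e)$ multiplies every joint probability in the block by $e^{O(kt)}$. Thus probabilities change by at most a factor of two, and $|m_i-m_i^0|\le Kkt$ at every observation. If $kt$ is small enough, each of the events ``$m_i^0$ is far'' and ``$v(m_i)\ne v(m_i^0)$'' forces $\delta(m_i)$ to exceed a positive constant. Markov's inequality completes the proof.
\end{proof}

\subsection{Change of channel}

\begin{lem}[Short memory]\label{lem:converse}
For a regular channel, small $\tau>0$ and $k\le1/(K\tau)$,
\[
R^{(k)}(E,S)\le R_0(E,S)+K\tau^{5/2}.
\]
\end{lem}

\begin{proof}
Take a sequence of memory $k$ that achieves $(R,E,S)$. We may assume $R\ge R_0$. Let $\omega$ be an independent uniform order on all $n$ positions. Given $T$, label each block as above, using the order induced by $\omega$. Let $\pi(T)$ be the conditional mean of the empirical distribution of $A^n$.

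\emph{Step 1: the empirical distribution concentrates at $\pi(T)$.} Given $(T,X^n)$, the labels in different blocks are independent. So the count of any letter $(v,x)$ is, in probability, within $o(n)$ of its conditional mean, which has the form $\sum_b\psi_b(X_b)$.

By (R1), the rows of $W_b$ are linearly independent. Hence $\psi_b(X_b)$ has an unbiased estimator $\hat\psi_b(Y_b)$ under $W_b$, bounded in terms of $k$ and the channel. The sum $\sum_b\hat\psi_b(Y_b)$ is within $o(n)$ of $\sum_b\psi_b(X_b)$ in probability. Under $\prod_bP_{Y_b|T}$, a linear deviation of this sum from its mean is exponentially unlikely. The true law has expected divergence $o(n)$ from that product, so such a deviation has vanishing probability.

\emph{Step 2: choice of $(s,\rho)$.} Partition the simplex on $\cV\times\cX$ into finitely many cells of diameter at most $\tau^2/K$. Along a subsequence, $\pi(T)$ lies in one cell with probability bounded below. Condition on this event from now on. This preserves the exponents, the $o(n)$ conditions and the conditional laws given $T$.

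Fix $\pi$ in that cell. Apply the Poincar\'e--Miranda theorem on $[0,K\sqrt E]\times[0,K\sqrt S]$ to find $(s,\rho)$ with
\[
\E_\pi d_b=(1-\tau^2)E,\qquad \E_\pi d_e=(1-\tau^2)S .
\]
Then $s\asymp\sqrt E$, $\rho\asymp\sqrt S$ and $t\asymp\tau$. Throughout the cell, these two means lie between $1-2\tau^2$ and $1-\tau^2/2$ times $E$ and $S$ respectively.

Send $A^n$ through $(Q_b,Q_e)$. If $E>0$, Step 1 and the law of large numbers show that the likelihood ratio of $Q_b^n$ to $W_b^n$ is at most $\exp\{n(1-\tau^2/3)E\}$ with probability tending to one. So Bob still decodes $T$, and $H(T|Y^n)=o(n)$ by Fano's inequality. If $E=0$, his channel is unchanged and the same bound holds by definition.

In the same way, every list attack still has vanishing success probability. This includes attacks that use $\omega$, which is independent of $(L,Z^n)$ under the true channel. Fewer than $\lambda$ secrets can have posterior above $1/\lambda$. Hence
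\[
H(T|Z^n,\omega)\ge H(L|Z^n,\omega)\ge nR-o(n).
\]
Therefore $nR\le I(T\wedge Y^n|\omega)-I(T\wedge Z^n|\omega)+o(n)$.

\emph{Step 3: the sum identity.} Let $\hat\pi_i$ be the posterior of $A_i$ given $T$, $\omega$ and its hybrid observation over all $n$ positions. Let $\hat m_i$ be its input marginal, and let $\bar\pi_i$ be the same posterior without $T$. Put
\[
\mathsf A=\frac1n\sum_i\E\Psi(\hat\pi_i),\qquad \mathsf B=\frac1n\sum_i\E\Theta(\bar\pi_i).
\]
Apply \eqref{eq:hybrid} with and without conditioning on $T$. Step 2 gives
\[
R+(1-2\tau^2)\Big(\frac Es+\frac S\rho\Big)\le\mathsf A-\mathsf B+o(1).
\]
Since $E/s+S/\rho=O(\tau)$, the definition of $R_0$ yields, for large $n$,
\begin{equation}\label{eq:master}
0\le R-R_0\le\mathsf A-c(s,\rho)-\mathsf B+K\tau^3 .
\end{equation}

Keep the notation $\pi_i,m_i$ for posteriors given $T$, $\omega$ and the hybrid observation within a block. Define
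\[
\beta=\frac1n\sum_i\E\delta(m_i)^2,\qquad
\hat\beta=\frac1n\sum_i\E\delta(\hat m_i)^2,\qquad
\nu=\frac1n\sum_i\Pr\{V_i\ne v(m_i)\}.
\]
Given $(T,\omega)$, the divergence of $Z^n$ from $q^n$ is at least the sum of its block divergences. The divergence of $Y^n$ from $r^n$ exceeds the corresponding sum by $o(n)$ on average. For $E=0$ this is assumed. For $E>0$ it follows from condition (b) by data processing, since the labels and outputs are generated block by block.

Now apply \eqref{eq:hybrid} inside each block, then \eqref{eq:Psi}, and then $\nu\le Kk\beta$ from Lemma~\ref{lem:labels}. Since $kt$ is small,
\begin{equation}\label{eq:A1}
\mathsf A-c(s,\rho)\le-\beta/K+Kt\nu+o(1)\le-\beta/(2K)+o(1).
\end{equation}
Applying \eqref{eq:Psi} directly to $\hat\pi_i$ also gives
\begin{equation}\label{eq:A2}
\mathsf A-c(s,\rho)\le-\hat\beta/K+Kt .
\end{equation}
By \eqref{eq:Theta}, $\mathsf B\ge-K\tau^2$. Combining this with \eqref{eq:master}--\eqref{eq:A2}, we obtain
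\begin{equation}\label{eq:small}
\beta\le K\tau^2,\qquad\nu\le K\tau,\qquad\hat\beta\le K\tau .
\end{equation}

\emph{Step 4: a better bound on $\mathsf B$.} Let $\ell_v$ be an affine function with bounded coefficients that equals zero at $p_v$ and one at the other $p_{v'}$. For every $m$,
\[
|m-p_v|\le2\ell_v(m)+K\delta(m).
\]
Take $v=v(m_i)$. The conditional mean of $\hat m_i$ given $T$, $\omega$ and the observation within the block is $m_i$, and $|\ell_v(m_i)|\le K\delta(m_i)$. Hence
\[
\E\Delta(\hat\pi_i)\le2\Pr\{V_i\ne v\}+\E|\hat m_i-p_v|
\le2\Pr\{V_i\ne v\}+K\,\E[\delta(m_i)+\delta(\hat m_i)].
\]
The function $\Delta$ is convex and bounded, and $\bar\pi_i$ is a conditional mean of $\hat\pi_i$. By \eqref{eq:Theta} and \eqref{eq:small},
\[
\mathsf B\ge-K\tau^2\Big(\nu+\sqrt\beta+\sqrt{\hat\beta}\Big)\ge-K\tau^{5/2}.
\]
Substitute this and \eqref{eq:A1} into \eqref{eq:master}, and let $n\to\infty$.
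\end{proof}

\section{Results}\label{sec:results}

\begin{thm}[Long memory is necessary]\label{thm:main}
For every regular wiretap channel there is a constant $K$ such that the following holds whenever $E,S\ge0$ and $0<\tau=\sqrt E+\sqrt S\le1/K$.
\begin{enumerate}
\item[(i)] If $1\le k\le1/(K\tau)$, then
\[
R_0(E,S)\le R^{(k)}(E,S)\le R_0(E,S)+K\tau^{5/2}.
\]
\item[(ii)] If $k\ge K/\tau^3$, then
\[
R^*(E,S)\ge R^{(k)}(E,S)\ge R_0(E,S)+\tau^2/K .
\]
\end{enumerate}
Here $R_0$ is the single-letter rate \eqref{eq:R0}, which has the expansion \eqref{eq:R0exp}.
\end{thm}

\begin{proof}
The lower bound in (i) was obtained after \eqref{eq:g1}, and the upper bound is Lemma~\ref{lem:converse}. For (ii), choose $(s,\rho)$ within $\tau^3$ of the supremum in \eqref{eq:R0}. Then $t\asymp\tau$, and Lemmas~\ref{lem:outer} and~\ref{lem:gain} give the claim.
\end{proof}

\begin{cor}\label{cor:chan}
For a regular channel there is $K$ such that, for every $k\ge1$ and $0<\tau\le1/(Kk)$,
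\[
R^*(E,S)\ge R^{(k)}(E,S)+\tau^2/K .
\]
In particular, the inner bound of \cite[Sec.~VII]{chan} with no public message is not tight in this range, even when it is applied to $(W_b^k,W_e^k)$ and normalized.
\end{cor}

The theorem includes $E=0$, where Bob's error probability need only vanish. It also includes $S=0$, which gives a statement without a guessing wiretapper.

\begin{cor}[Ordinary secrecy]
Replace the guessing requirement by $|P_{LZ^n}-P_LP_{Z^n}|\to0$, and let $R$ denote the rate of the secret. Then, for regular channels, Theorem~\ref{thm:main} and Corollary~\ref{cor:chan} hold with $S=0$.
\end{cor}

\begin{proof}
Such secrecy gives $s_e\le\lambda/M+o(1)$, so the upper bound carries over. For the lower bounds, take $M$ to be a power of two in Lemma~\ref{lem:outer}. Since $s_e\to0$, the posterior of the true index is at most $1/\lambda$ with probability tending to one. Random surjective linear maps form a universal hash family. By the leftover hash lemma \cite{hill}, for any rate below $R$, one of these maps has an output of that rate that is asymptotically independent of $Z^n$. Use this output as the secret, send a uniform preimage of it, and let $T$ be the preimage.
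\end{proof}

The gain in Theorem~\ref{thm:main} is small, and we have no matching bound for unlimited memory. The next result gives channels with an explicit gain and a nearly matching converse for all codes. Let $S^*$ be the supremum of $S$ such that $(0,0,S)$ is achievable, so that Eve has one guess. Define $S^{(k)}$ in the same way for memory $k$.

\begin{pro}[Repeated noise]\label{pro:rep}
For every integer $d\ge2$ and every $\epsilon>0$, there are a finite wiretap channel and a number $S_0$ such that $S^{(k)}\le S_0+\epsilon$ for all $k\le d/2$, while
\[
S_0+\frac{2^{-d}\log2}{d}\le S^{(d)}\le S^*\le S_0+\frac{2^{-d}\log2}{d}+\epsilon .
\]
The lower bound is achieved by adding the same random bit to $d$ consecutive inputs.
\end{pro}

For $d=2$, the gain over memory one is at least $1/8$ bit less $\epsilon$. The proof is in the Appendix.

\section{Conclusion}

Decodable junk followed by memoryless prefix noise achieves secrecy capacity. For regular channels near capacity, it does not achieve the best tradeoff between secrecy and reliability, whatever codebook is used. Junk at the threshold of decodability does better, and any code with a comparable gain needs memory that grows at least inversely with the gap to capacity.

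The exact value of $R^*(E,S)$ remains open, as does the memory required between the orders $\tau^{-1}$ and $\tau^{-3}$. We have not shown that finite memory fails at a fixed pair $(E,S)$, since the range in Corollary~\ref{cor:chan} shrinks with $k$. Nor does the theorem cover channels for which no prefix is needed, because these violate (R2).

\appendices
\section{Examples}

\begin{eg}[Regular channels]\label{eg:bsc}
Let $W_b$ be binary symmetric with crossover probability $0<p<\frac12$. Let $W_e$ be a binary erasure channel with erasure probability $\varepsilon$, where $h_2(p)<\varepsilon<1$ and $h_2$ is the binary entropy in bits. Take $P^*$ uniform. For a Bernoulli$(a)$ input,
\[
\frac{\phi(a)}{\log2}=1-h_2\big(a(1-p)+(1-a)p\big)-(1-\varepsilon)\big(1-h_2(a)\big).
\]
Thus $\phi(0)>0$, $\phi'(0+)=+\infty$ and $\phi(\frac12)=\phi'(\frac12)=0$. The second derivative has the sign of
\[
\varepsilon(1-2p)^2a(1-a)-(1-\varepsilon)p(1-p).
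\]
This is positive at $a=\frac12$, since $\varepsilon>h_2(p)\ge4p(1-p)$. On $[0,\frac12]$, the function $\phi$ is therefore strictly concave and then strictly convex. It rises to a single nondegenerate maximum at some $a^*\in(0,\frac12)$ and then falls to zero. By symmetry, (R1) and (R2) hold with maximizers $a^*$ and $1-a^*$.

Bob's likelihood ratio takes different values at his two outputs. Eve's equals one at an erasure and differs from one otherwise. So (R3) holds.

Regularity is an open condition on any fixed alphabets. Indeed, the nondegenerate maximum $P^0$ of \eqref{eq:cs} persists under small changes of $(W_b,W_e)$. Take its input marginal as the new $P^*$. Its stationarity equation says that its conditional laws are critical points of the new $\phi$ with equal values. The Hessian conditions and uniform convergence of $\phi$ preserve (R1) and (R2). Condition (R3) persists because a small change can only enlarge the supports.
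\end{eg}

\begin{proof}[Proof of Proposition~\ref{pro:rep}]
The notation is local to this proof. Choose a finite set $\cG$ of positive distributions on $\{0,1\}$, closed under exchanging $0$ and $1$, such that
\[
\min_{\gamma\in\cG}\sum_xp(x)\log\frac1{\gamma(x)}\le H(p)+\epsilon\quad\text{for every }p .
\]
Identify $\cG$ with a cyclic group. Put $\zeta=\sum_\gamma\gamma(0)^{1/d}$, and fix an integer $m\ge2\log|\cG|/\epsilon$.

An input is a bit $X$ and a vector $G\in\cG^m$. Bob receives $G$, and also receives $X$ with erasure probability $\frac12$. Eve receives $(J,G_J+N)$, where $J$ is an independent uniform index in $\{1,\dots,m\}$ and $\Pr\{N=\gamma|X=x\}=\gamma(x)^{1/d}/\zeta$. Let
\[
S_0=(m-1)\log|\cG|+\tfrac12\log2+\log\zeta .
\]

\emph{Achievability.} Add one fresh fair bit to the bits $X$ in each block of $d$ positions. Ordinary channel coding reaches every rate below
\[
m\log|\cG|+\tfrac12\log2-\frac{(1-2^{-d})\log2}{d}.
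\]
Given the codeword, any noise pattern in a block has probability
\[
\frac{1}{2\zeta^{d}}\Big[\prod_i\gamma_i(x_i)^{1/d}+\prod_i\gamma_i(1-x_i)^{1/d}\Big]\le\frac1{2\zeta^d},
\]
by the inequality of arithmetic and geometric means. Summing over Eve's outputs gives $s_e\le|\cG|^n\zeta^{-n}2^{-n/d}/M$. This is the stated lower bound.

\emph{Converse.} Take any sequence with $e_b\to0$, and let $T=(L,G^n)$. Let $O_a$ be $X^n$ observed with erasure probability $a$, and put $f(a)=H(X^n|T,O_a)$. The erasure derivative identity \cite{akt} reads
\[
af'(a)=\sum_iH(X_i|T,O_a).
\]
Fix $a\in[\frac12,1]$. Define a law $Q$ by replacing each $N_i$ with the minimizing $\gamma$ for the posterior of $X_i$ given $(T,O_a)$. Let $P$ be the true law. Guessing according to $Q(l|z^n)$ and applying Jensen's inequality gives
\[
-\log s_e\le H_Q(L|Z^n)+D(Q_{LZ^n}\|P_{LZ^n}).
\]
Under $Q$ we have $H(L|Z^n)\le H(T)+H(Z^n|T)-H(Z^n)$, and
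\begin{align*}
H(T)&\le H(G^n)+\tfrac n2\log2-f(1)+f(\tfrac12)+o(n),\\
H(Z^n|T)&=n\log m+H(N^n|T),\\
H(Z^n)&\ge n\log m+\big(H(G^n)-n\log|\cG|\big)/m,\\
D(Q_{LZ^n}\|P_{LZ^n})&\le n\log\zeta+\big(af'(a)+n\epsilon\big)/d-H(N^n|T,X^n).
\end{align*}
The first line follows from Fano's inequality. The third follows by conditioning on $N^n$ and applying Shearer's inequality \cite{shearer}, since Eve samples each coordinate of $G^n$ with probability $1/m$. Also $I(N^n\wedge X^n|T)\le f(1)-f(a)$. Together these give
\begin{equation}\label{eq:rep}
-\log s_e\le n(S_0+\epsilon)+f(\tfrac12)-f(a)+\frac{af'(a)}d+o(n).
\end{equation}
Choose $a$ to maximize $f(a)-af'(a)/d$ on $[\frac12,1]$, and call the maximum $\mu$. Then $(f(a)-\mu)a^{-d}$ is nondecreasing on that interval. Hence
\[
f(\tfrac12)-\mu\le2^{-d}\big(f(1)-\mu\big)\le\frac{2^{-d}f'(1)}d\le\frac{2^{-d}n\log2}d ,
\]
which proves the bound on $S^*$.

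For memory $k$, let $T$ instead consist of $G^n$ and the variable in Definition~\ref{def:memory}. Then \eqref{eq:rep} still holds. Since $G^n$ is part of Bob's output, the chain rule shows that condition (b) holds for $O_{1/2}$ given this $T$. In each block, $O_{1/2}$ carries at least half of the largest single-bit entropy. Thus
\[
f(1)-f(\tfrac12)=I(X^n\wedge O_{1/2}|T)\ge\frac1{2k}\sum_iH(X_i|T)-o(n)=\frac{f'(1)}{2k}-o(n).
\]
Taking $a=1$ in \eqref{eq:rep} gives $S^{(k)}\le S_0+\epsilon$ when $2k\le d$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{akt} A. Ashikhmin, G. Kramer and S. ten Brink. Extrinsic information transfer functions: model and erasure channel properties. \emph{IEEE Trans. Inf. Theory}, 50, 2004.
\bibitem{ptm} M. Bastani Parizi, E. Telatar and N. Merhav. Exact random coding secrecy exponents for the wiretap channel. arXiv:1601.04276.
\bibitem{chan} C. Chan. Success exponent of wiretapper: a tradeoff between secrecy and reliability. arXiv:0805.3605.
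\bibitem{shearer} F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer. Some intersection theorems for ordered sets and graphs. \emph{J. Combin. Theory Ser. A}, 43, 1986.
\bibitem{cover} T. M. Cover. Broadcast channels. \emph{IEEE Trans. Inf. Theory}, 18, 1972.
\bibitem{ck} I. Csisz\'ar and J. K\"orner. Broadcast channels with confidential messages. \emph{IEEE Trans. Inf. Theory}, 24, 1978.
\bibitem{ckbook} I. Csisz\'ar and J. K\"orner. \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}. Academic Press, 1981.
\bibitem{es} D. Elkouss and S. Strelchuk. Superadditivity of private information for any number of uses of the channel. arXiv:1502.05326.
\bibitem{hes} T. S. Han, H. Endo and M. Sasaki. Reliability and secrecy functions of the wiretap channel under cost constraint. arXiv:1307.0608.
\bibitem{har} E. A. Haroutunian. Estimates of the error probability exponent for a semicontinuous memoryless channel. \emph{Probl. Peredachi Inf.}, 4, 1968.
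\bibitem{hill} J. H\aa stad, R. Impagliazzo, L. A. Levin and M. Luby. A pseudorandom generator from any one-way function. \emph{SIAM J. Comput.}, 28, 1999.
\bibitem{hayashi} M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. \emph{IEEE Trans. Inf. Theory}, 52, 2006.
\bibitem{merhav} N. Merhav. Exact correct-decoding exponent of the wiretap channel decoder. arXiv:1403.6143.
\bibitem{sgb} C. E. Shannon, R. G. Gallager and E. R. Berlekamp. Lower bounds to error probability for coding on discrete memoryless channels, I. \emph{Information and Control}, 10, 1967.
\bibitem{wwz} L. Wang, G. W. Wornell and L. Zheng. Fundamental limits of communication with low probability of detection. \emph{IEEE Trans. Inf. Theory}, 62, 2016.
\bibitem{wyner} A. D. Wyner. The wire-tap channel. \emph{Bell Syst. Tech. J.}, 54, 1975.
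\bibitem{ysp} W. Yang, R. F. Schaefer and H. V. Poor. Finite-blocklength bounds for wiretap channels. arXiv:1601.06055.
\end{thebibliography}

\end{document}
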